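# Distribution-Free Learning without Knowing the Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker observes the payoffs of two actions in $n$ independent instances and then has to choose one of them. Binomial fictitious play attains minimax risk, but it has to be told an interval that contains all payoffs. We construct a variant that needs no such information. For every $n\ge4$ it attains the exact value of minimax regret on all bounded intervals simultaneously. For $1\le n\le3$ no rule does. The same rule maximizes the minimal probability of selecting the best action when $n\ge 4$ and the means differ by a fraction $2\ln n/n$ of the unknown range or more. No rule achieves this for fractions below $1/(2n)$. In repeated choice the rule attains minimax regret on all intervals if the decision maker is sufficiently patient.

Keywords: binomial fictitious play, unknown range, scale invariance, finite sample, matched pairs, minimax regret, selection procedure.

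JEL classification numbers: D83, D81, C44.

## 1 Introduction

Does a decision maker without a prior need to know how large payoffs can be? We study this question for two actions whose payoffs have been observed together in $n$ earlier instances. The joint distribution of payoffs is bounded and otherwise arbitrary. We find that, under minimax regret, knowing the bounds is worth exactly nothing from the fourth observation on.

Our starting point is the main result of Schlag (2007, Proposition 2). His rule, *binomial fictitious play*, randomly rounds each payoff to an endpoint of a known interval and then chooses the action with the larger total. It attains minimax risk for all symmetric loss functions that depend only on the means. Knowledge of the interval is essential. If the interval supplied is too small, the rule is undefined. If it is too large, the rounding discards information and minimax risk on the true interval is lost.

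The other exact results that we know of for general bounded payoffs also rely on known bounds. The rounding device goes back to Cucconi (1968). Schlag (2006) and Stoye (2009) use it for treatment choice, and Kotłowski (2016) uses it for any number of independent actions.

Rules that do without known bounds have so far come with weaker guarantees. Manski and Tetenov (2016) bound the regret of choosing the action with the highest average payoff, a rule also known as *fictitious play*. Hirano and Porter (2009) and Joo (2025) obtain local asymptotic optimality. In prediction with expert advice, Cesa-Bianchi et al. (2007), de Rooij et al. (2014) and Orabona and Pál (2018) adapt to an unknown range up to constant factors. Hadiji and Stoltz (2023) show that such adaptation has a cost when foregone payoffs are not observed.

We give a rule for which exact finite sample optimality survives when the range is unknown (Proposition 4). The decision maker may supply any lower bound $c\ge0$ on the range. If $c$ equals the range, the rule is binomial fictitious play and so inherits Schlag's result. If $c$ is too small, even if $c=0$, the rule still attains minimax regret for all $n\ge4$. It also remains an optimal selection procedure unless the indifference zone is very narrow. For all other losses its excess risk decays exponentially in $n$ times the normalized difference of the means.

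Proposition 5 shows that the threshold $n=4$ is sharp and that some restriction on the indifference zone is unavoidable. It also shows that fictitious play never attains minimax regret, which answers a question left open by Schlag (2007, Section 4.2).

The rule replaces the range by the largest observed payoff difference, an idea familiar from Cesa-Bianchi et al. (2007). For odd $n$ we add a correction in which each observation is scaled by the others. Estimating the range introduces a bias, but only when payoffs lie inside the interval. In that case the decision problem is also easier than in the worst case. The proof measures both effects and compares them.

Section 2 contains the model and Section 3 the rule. Section 4 contains the results on minimax risk, and Section 5 treats repeated choice. Section 6 concludes. The appendix deals with three small sample sizes.

## 2 Choice with an Unknown Range

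Actions 1 and 2 yield payoffs $(Y_1,Y_2)$ with joint distribution $P$ and means $\mu_1,\mu_2$. The decision maker observes $n\ge1$ independent realizations $y^1,\dots,y^n$. A *strategy* is a measurable map $\sigma:\mathbb R^{2n}\to\Delta\{1,2\}$. Let $\operatorname{err}(\sigma,P)$ be the probability that it chooses an action with a strictly lower mean.

We evaluate strategies on the set of all $P\in\Delta[\alpha,\omega]^2$. We call $R=\omega-\alpha$ the *range* and $d=|\mu_1-\mu_2|/R$ the *gap*. Given a bounded function $\ell\ge0$, the *risk* of $\sigma$ is $\ell(d)\operatorname{err}(\sigma,P)$. *Regret*, measured in units of $R$, corresponds to $\ell(d)=d$. *Selection with indifference zone* $d_0\in(0,1)$ corresponds to $\ell(d)=1_{\{d\ge d_0\}}$.

A strategy *attains minimax risk on* $[\alpha,\omega]$ if it minimizes the supremum of risk among all strategies, including those designed for this interval.

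Let $F_n(d)$ be the expected sign of a sum of $n$ independent $\pm1$ valued variables with mean $d$, where $\operatorname{sign}0=0$. Put
$$B_n(d)=\frac{1-F_n(d)}2,\qquad V_n=\max_{d\in[0,1]}dB_n(d),\qquad U_n=\max_{d\in[0,1]}d(1-d)^n=\frac{n^n}{(n+1)^{n+1}}.$$

The value of minimax risk is $\sup_d\ell(d)B_n(d)$, so the value of minimax regret is $V_n$ (Schlag, 2006, 2007). For the lower bound, let $Q_d$ be the prior that puts equal weight on the two distributions on $\{(\omega,\alpha),(\alpha,\omega)\}$ with gap $d$. Following the majority is a best response to $Q_d$, and it errs with probability $B_n(d)$. The matching upper bound follows from Proposition 2(i) below.

Throughout we write
$$b_j=\binom{2j}{j}4^{-j},\qquad k=\left\lfloor \frac{n-1}2\right\rfloor,\qquad J=\left\lfloor \frac n2\right\rfloor-1,\qquad b=b_{J+1}.$$
We use the standard bounds $1/(2\sqrt j)\le b_j\le1/\sqrt{\pi j}$ for $j\ge1$, and the facts
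$$F_n'(d)=nb\,(1-d^2)^k,\qquad \sqrt{n/2}\le nb=(2k+1)b_k\le\sqrt n.\tag{1}$$
In particular $F_n$ is concave on $[0,1]$, so $F_n(d)\ge d$ there.

From (1) we get $V_1=V_2=1/8$ and $V_3=V_4=3(2\sqrt3-3)/16$. Evaluating at $d=0.3$ for $n=5$ and at $d=0.25$ for $n=7$ gives the last two of the following bounds:
$$2V_4\ge0.174,\qquad 2V_5=2V_6\ge0.1411,\qquad 2V_7=2V_8\ge0.1215.\tag{2}$$

## 3 Two Strategies

Both strategies depend only on the differences $x_i=y^i_1-y^i_2$. For a vector $x$ with entries in $[-1,1]$, let the $Z_i$ be independent, with $Z_i=\operatorname{sign}x_i$ with probability $|x_i|$ and $Z_i=0$ otherwise. Define
$$f(x)=E\operatorname{sign}\Big(\sum_iZ_i\Big),\qquad T(x)=\Pr\Big(\sum_iZ_i=0\Big).$$

*Binomial fictitious play* $\sigma^b$ chooses action 1 with probability $(1+f(x/R))/2$. In the terminology of Schlag (2007), this is the representative based on the correlated transformation.

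To define the new strategy, fix $c\ge0$. Let $x_{-i}$ be $x$ without its $i$-th entry, and put
$$M=\max\{c,\max_j|x_j|\},\qquad M_i=\max\{c,\max_{j\ne i}|x_j|\},\qquad \hat M_i=\max\{M_i,\tfrac23|x_i|\}.$$
Call $n$ *corrected* if it is odd and $n\ge5$. Let $\tau(x_{-i})=\prod_{j\ne i}|x_j|$ if $n$ is corrected and $x_{-i}$ has $k$ positive and $k$ negative entries. Let $\tau(x_{-i})=0$ otherwise. Note that $0\le\tau\le T$ on $[-1,1]^{n-1}$.

*Self-scaled fictitious play* $\sigma^c$ chooses action 1 with probability $(1+\varphi(x))/2$, where
$$\varphi(x)=f(x/M)+\frac1n\sum_{i=1}^nx_i\,\tau(x_{-i})\big(\hat M_i^{-n}-M^{-n}\big)\tag{3}$$
and $\varphi(0)=0$. This strategy is symmetric and does not involve $R$. If $c=R$ then $\hat M_i=M=R$, so $\sigma^c=\sigma^b$. If $c=0$ then it is invariant under all positive affine transformations of payoffs.

### 3.1 Conditional Choice

We first check that (3) defines a strategy, and write it as an integral over scales. For $t>0$ let
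$$K_t(x_{-i})=\frac1{t^2}\Big[1_{\{t\ge M_i\}}(T-\tau)\Big(\frac{x_{-i}}t\Big)+\frac32\,1_{\{2t/3\ge M_i\}}\,\tau\Big(\frac{3x_{-i}}{2t}\Big)\Big].$$
Then $0\le K_t\le 5/(2t^2)$, which justifies all later interchanges of integration and expectation.

**Proposition 1** *(i) $|\varphi(x)|\le1$ for all $x$.*

*(ii) For all $x$,*
$$\varphi(x)=\sum_i\int_0^\infty x_i1_{\{|x_i|\le t\}}K_t(x_{-i})\,dt.\tag{4}$$

*(iii) If $r>0$ and $r\ge M$ then*
$$f(x/r)=\sum_ix_i\int_r^\infty T(x_{-i}/t)\frac{dt}{t^2},\qquad\int_r^\infty K_t(x_{-i})\,dt\ge\int_r^\infty T(x_{-i}/t)\frac{dt}{t^2}.\tag{5}$$

**Proof.** Part (i). The $i$-th summand in (3) vanishes unless $|x_i|>M_i$, so at most one summand is nonzero. Suppose there is one. By scaling and symmetry assume $x_i=M=1$. Then $\varphi\ge f\ge-1$.

Put $r=\hat M_i\in[2/3,1)$ and $\Pi=\prod_{j\ne i}(|x_j|/r)$. As $(1-r^n)/n$ decreases in $n$,
$$\varphi-f=\Pi\,\frac{1-r^n}{nr}\le\Pi\,\frac{1-r^5}{5r}\le\frac43\,\Pi\,r(1-r).$$
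The last step uses $r^{-2}+r^{-1}+1+r+r^2\le20/3$ on $[2/3,1]$.

Since $Z_i=1$, we have $1-f\ge\Pr(\sum_{j\ne i}Z_j<0)$. Generate each $Z_j$ with $j\ne i$ by retaining $\operatorname{sign}x_j$ first with probability $|x_j|/r$ and then with probability $r$. All signs survive the first stage with probability $\Pi$. Hence $1-f\ge\Pi\Pr(A<A')$, where $A,A'$ are independent $\operatorname{Bin}(k,r)$ variables.

Now $\Pr(A=A')=\frac1{2\pi}\int_0^{2\pi}|1-r+re^{\mathrm i\theta}|^{2k}d\theta$ decreases in $k$. So $\Pr(A<A')$ is at least its value for $k=2$, which is
$$r(1-r)\big(2-3r(1-r)\big)\ge\tfrac43r(1-r).$$
Thus $\varphi\le1$.

Parts (ii) and (iii). Let $S=\sum_iZ_i$. Checking the cases $S=0$ and $S\ne0$ shows that
$$\sum_i\big[\operatorname{sign}S-\operatorname{sign}(S-Z_i)\big]=\sum_iZ_i1_{\{S-Z_i=0\}}.$$
Generate the $Z_i$ from the vector $sx$ and take expectations. As $f(sx)$ is affine in each probability $s|x_i|$, the left side has expectation $s\frac{d}{ds}f(sx)$. This is the usual Margulis–Russo differentiation. Hence $\frac d{ds}f(sx)=\sum_ix_iT(sx_{-i})$. Integrating and putting $t=1/s$ gives the identity in (5).

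The substitution $\theta=2t/3$ turns the second term of $K_t\,dt$ into $1_{\{\theta\ge M_i\}}\tau(x_{-i}/\theta)\theta^{-2}d\theta$. This gives the inequality in (5). It also shows, for $M>0$, that the right side of (4) equals
$$f(x/M)+\sum_ix_i\int_{\hat M_i}^M\tau(x_{-i}/\theta)\theta^{-2}d\theta.$$
This is (3), because $\tau$ is homogeneous of degree $n-1$. ■

### 3.2 Unconditional Choice

Assume $c\le R$. By scaling and symmetry we may assume in proofs that $R=1$, that $c\le1$, and that $X=Y_1-Y_2\in[-1,1]$ has mean $d\in(0,1)$. Neither strategy errs if $d\in\{0,1\}$. Put
$$D=1-d,\qquad z=1-E|X|\in[0,D],\qquad u=z/D\in[z,1].$$

Let $H(d,z)$ be the expected sign of a sum of $n$ independent variables in $\{-1,0,1\}$, each with mean $d$ and equal to $0$ with probability $z$. Then $2\operatorname{err}(\sigma^b,P)=1-H(d,z)$ and $H(d,0)=F_n(d)$.

For $0\le j\le J$ define
$$\pi_j(z)=\Pr\big(\operatorname{Bin}(n-1,z)\ge n-1-2j\big),\qquad\gamma_j=\frac{b_j\pi_j(z)}{2j+2},\qquad s(z)=1+\frac1b\sum_{j=0}^J\gamma_j.$$
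The next result says that $z>0$ helps at least as much as multiplying the gap by $s(z)$.

**Proposition 2** *(i) With $a=1-z$,*
$$\frac{\partial H}{\partial z}=nd\sum_{j=0}^J\binom{n-1}{2j+1}b_{j+1}(a^2-d^2)^jz^{n-2-2j}\ge0.\tag{6}$$

*(ii) $d\,s(z)\le1$ and $H(d,z)\ge F_n(d\,s(z))$.*

**Proof.** Part (i). Let $S$ be the sum of $n-1$ of the variables. Put $p_0=\Pr(S=0)$ and $p_1=\frac12\Pr(|S|=1)$, so that
$$p_0=\sum_{j=0}^k\binom{n-1}{2j}b_j(a^2-d^2)^jz^{n-1-2j},\qquad p_1=a\sum_{j=0}^J\binom{n-1}{2j+1}b_{j+1}(a^2-d^2)^jz^{n-2-2j}.$$
Differentiating the distribution of one variable at a time gives
$$\partial_dH=n(p_0+p_1),\qquad\partial_zH=\tfrac n2\big(\Pr(S=1)-\Pr(S=-1)\big)=nd\,p_1/a.$$

Part (ii). We have $\partial_dH(0,z)=nE\,b_{\lceil N/2\rceil}$ for $N\sim\operatorname{Bin}(n-1,a)$. As $b_j-b_{j+1}=b_j/(2j+2)$, this equals $nb\,s(z)$.

For $z>0$, the ratio $p_1/p_0$ is the average of the numbers $\frac{(n-1-2j)a}{(2j+2)z}$, weighted by the summands of $p_0$. These numbers decrease in $j$. Relative to $d=0$, the weights are multiplied by $(1-d^2/a^2)^j$, which also decreases in $j$. By Chebyshev's sum inequality, $p_1/p_0$ is at least its value at $d=0$.

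The same is therefore true of
$$\frac{\partial_zH}{d\,\partial_dH}=\frac1a\,\frac{p_1}{p_0+p_1},$$
whose limit as $d\to0$ is $s'(z)/s(z)$. Consequently
$$\partial_zH\ge\frac{s'(z)}{s(z)}\,d\,\partial_dH\qquad\text{and}\qquad\frac{s'(z)}{s(z)}\le\frac1{1-z}.$$

Let $d(v)=d\,s(z)/s(v)$ for $v\in[0,z]$. By the second inequality $(1-v)s(v)$ is nonincreasing, so $d(v)\le1-v$. By the first, $H(d(v),v)$ is nondecreasing in $v$. Comparing $v=0$ with $v=z$ proves the claim. ■

Any other mean preserving rounding of payoffs yields differences in $\{-1,0,1\}$ that have mean $d$ and vanish with probability at most $z$. By (6), no representative of binomial fictitious play errs less often than $\sigma^b$.

We now turn to the cost of not knowing the range. Let $X_1,\dots,X_n$ be the observed differences, and define
$$m(t)=E[X;|X|\le t],\qquad L(r)=-n\int_0^rm(t)\,EK_t(X_{-1})\,dt,\qquad L=L(1).$$
Since $m(t)=d>0$ for $t\ge1$, (4) and (5) give $E\varphi\ge H(d,z)-L$. That is,
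$$2\operatorname{err}(\sigma^c,P)\le1-H(d,z)+L.\tag{7}$$

To describe the distribution at scale $t$, put
$$z_t=E(1-|X|/t)^+,\qquad a_t=\frac{E[|X|;|X|\le t]}t,\qquad\beta_t=-\frac{m(t)}{ta_t}\in[-1,1],$$
with $\beta_t=0$ if $a_t=0$. Then $z_t+a_t=\Pr(|X|\le t)$ and $z_1=z$. The function $z_t$ is locally Lipschitz, with $z_t'=a_t/t$ almost everywhere.

Computing $EK_t$ in the same way as $p_0$ gives, for almost every $t$,
$$L'(t)=n\beta_tz_t'\Big[1_{\{t\ge c\}}\sum_j\binom{n-1}{2j}b_j(1-\beta_t^2)^ja_t^{2j}z_t^{n-1-2j}+\frac32\,1_{\{2t/3\ge c\}}\,b_k(1-\beta_{2t/3}^2)^ka_{2t/3}^{2k}\Big].\tag{8}$$
Here and in (11) below, $j$ runs over $0,\dots,J$ if $n\ge4$ and over $0,\dots,k$ if $n\le3$. The last term is present only if $n$ is corrected.

We need the constants
$$\kappa_j=\max_{\beta\in[0,1]}\beta(1-\beta^2)^j=\frac1{\sqrt{2j+1}}\Big(\frac{2j}{2j+1}\Big)^j,\qquad\lambda_k=\max_{\beta,\xi\in[0,1]}\xi^{2k-2}\big(\beta\xi+\tfrac32(1-\xi)\big)(1-\beta^2)^k.$$
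Both sequences are nonincreasing, $\kappa_0=1$, and
$$\kappa_jb_j\le\frac1{4j}\quad(j\ge1),\qquad\lambda_2\le0.292,\qquad\lambda_4\le\frac3{14}.\tag{9}$$
The first bound follows from $\kappa_j\le\max_\beta\beta e^{-j\beta^2}=(2ej)^{-1/2}$. For the second, maximizing over all $\xi\ge0$ gives $\frac12\big(\frac{1-\beta^2}{3/2-\beta}\big)^2\le\frac12(3-\sqrt5)^2$. The third follows from $\kappa_4\le3/14$ and $\xi^6(7-6\xi)\le1$.

If $n$ is corrected, put
$$\Lambda(u)=nb_k\lambda_k\int_0^u(1-v)^{n-2}\min\{1-v,3(u-v)\}\,dv\le b_k\lambda_k\min\{1,\tfrac32nu^2\}.\tag{10}$$
Otherwise put $\Lambda=0$.

**Proposition 3** *(i) $L(r)\le D^n$ for all $r$. If $m(r)<0$ then $z_r+a_r\le D$ and $L(r)\le D^n-\beta_r(D^n-z_r^n)$.*

*(ii) For each $r\le1$, the last term of (8) contributes at most $D^n\Lambda(u)$ to $L(r)$. Moreover,*
$$L\le D^n\Big[\sum_j\kappa_jb_j\Pr\big(\operatorname{Bin}(n,u)\ge n-2j\big)+\Lambda(u)\Big].\tag{11}$$

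**Proof.** Part (i). Let $m(r)<0$ and $G=\Pr(|X|\le r)=z_r+a_r$. Then $d\le m(r)+1-G$, so $G\le D$. If $r<c$ then $L(r)=0$ and the bound holds. So assume $r\ge c$.

Let $\mathcal E$ be the event that all $|X_i|\le r$. The part of (4) with $t\le r$ has expectation $-L(r)$. It vanishes outside $\mathcal E$, and on $\mathcal E$ it equals $\varphi-\sum_iX_i\int_r^\infty K_t(X_{-i})\,dt$. Using independence, $\varphi\ge-1$, $m(r)<0$ and (5), we get
$$L(r)\le G^n+n\,m(r)\,E\Big[\int_r^\infty K_t(X_{-1})\,dt;\ \max_{j\ne1}|X_j|\le r\Big]\le G^n+E\big[f(X_1/r,\dots,X_n/r);\mathcal E\big].$$
Conditioning on the number $N$ of nonzero $Z_i$, the last expectation equals
$$-\sum_{N=1}^n\binom nNa_r^Nz_r^{n-N}F_N(\beta_r)\le-\beta_r(G^n-z_r^n).$$
As $G\le D$ and $\beta_r\le1$, this proves the bound for $m(r)<0$.

Finally, $L(\cdot)$ is continuous, starts at $0$, and is nonincreasing on every interval on which $m\ge0$. Hence $L(r)\le D^n$ for all $r$.

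Part (ii). Only those $t$ with $m(t)<0$ contribute positively in (8), and for them $a_t\le D-z_t$. Substituting $z_t=Dv$, the $j$-th term contributes at most
$$D^n\kappa_jb_j\int_0^un\binom{n-1}{2j}(1-v)^{2j}v^{n-1-2j}dv=D^n\kappa_jb_j\Pr\big(\operatorname{Bin}(n,u)\ge n-2j\big).$$

With $\theta=2t/3$, the contribution of the last term is
$$nb_k\int_0^{2r/3}1_{\{\theta\ge c\}}\frac{-m(3\theta/2)}\theta(1-\beta_\theta^2)^ka_\theta^{2k-1}z_\theta'\,d\theta.$$
Suppose $m(3\theta/2)<0$ and put $w=D-z_\theta$. Then $\Pr(|X|\le3\theta/2)\le D$. Hence $a_\theta\le w$ and
$$-m(3\theta/2)/\theta\le|\beta_\theta|a_\theta+\tfrac32(w-a_\theta).$$
So the integrand is at most $\lambda_ka_\theta w^{2k-1}z'_\theta$.

Moreover $z\ge E[1-|X|;|X|\le\theta]=z_\theta+(1-\theta)a_\theta$. Since $\theta\le2/3$, this gives $a_\theta\le3(z-z_\theta)$. Substituting $z_\theta=Dv$ yields the bound $D^n\Lambda(u)$. ■

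Two comparisons will be used repeatedly. For $j\le J$,
$$\Pr\big(\operatorname{Bin}(n,u)\ge n-2j\big)\le\pi_j(u)\le D^{-(n-1-2j)}\pi_j(z).\tag{12}$$
The first inequality follows by dropping one trial. The second holds because $\pi_j(v)/v^{n-1-2j}$ is nonincreasing, being a polynomial in $1-v$ with nonnegative coefficients.

Now let $n$ be corrected, so that $n-1-2J=2$, and put $u_0=\sqrt{2/(3n)}$. The same monotonicity gives $\min\{1,\frac32nu^2\}\le\pi_J(u)/\pi_J(u_0)$. Also $\pi_J(u_0)\ge1-(1+v)e^{-v}$ with $v=(n-2)u_0$. This lower bound increases in $n$. It exceeds $1/3.35$ at $n=5$ and $1/1.8$ at $n=9$. By (9) and (10),
$$\Lambda(u)\le0.37\,\pi_J(u)\quad(n\ge5),\qquad\Lambda(u)\le1.8\cdot\tfrac3{14}\,b_k\,\pi_J(u)\quad(n\ge9).\tag{13}$$

## 4 Minimax Risk

The following is our main result. Its proof uses only that $|Y_1-Y_2|\le R$.

**Proposition 4** *Let $c\ge0$. Let $[\alpha,\omega]$ be any interval with range $R\ge c$, and let $P\in\Delta[\alpha,\omega]^2$ have gap $d$.*

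*(i) For all $n\ge1$, $\operatorname{err}(\sigma^c,P)\le\operatorname{err}(\sigma^b,P)+\frac12(1-d)^n$.*

*(ii) If $n\ge4$ and $d\ge2\ln n/n$, then $\operatorname{err}(\sigma^c,P)\le B_n(d)$.*

*(iii) If $n\ge4$ then $d\cdot\operatorname{err}(\sigma^c,P)\le V_n$. In particular, the single strategy $\sigma^0$ attains minimax regret on every bounded interval.*

**Proof.** Part (i) follows from (7) and Proposition 3(i).

Part (ii). By (7) it suffices to show that $H(d,z)-F_n(d)\ge L$. Let $\rho=(1+d)/(1-d)$. For $0\le v\le D$ we have $(1-v)^2-d^2\ge\rho(D-v)^2$. Keeping only the term $j=J$ in (6) and integrating gives
$$H(d,z)-F_n(d)\ge\frac{nb_{J+1}}{2J+1}\,d\rho^JD^{n-1}\pi_J(u)\ge b_J\,d\rho^JD^{n-1}\pi_J(u).$$
By (9), (11), (12), (13) and $\pi_j\le\pi_J$,
$$L\le D^n\pi_J(u)\big(1.62+\tfrac14\ln J\big).$$
So it is enough that $b_Jd\rho^J/D\ge1.62+\frac14\ln J$.

If $n\ge8$ then $\rho^J/D\ge e^{(n-2)d}\ge n^{3/2}$ and $b_J\ge1/\sqrt{2n}$. The left side is then at least $\sqrt2\ln n$, which suffices. If $4\le n\le7$ then $d\ge0.55$ and $J\le2$. The left side is then at least $d\rho/(2D)\ge2.1$, which again suffices.

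Part (iii). Write $s=s(z)$. By (7) and Proposition 2(ii), twice the regret is at most $2V_n/s+dL$. So it suffices to show that
$$dL\le2V_n(1-1/s).\tag{14}$$
Proposition 3(i) gives $dL\le U_n$. Hence (14) holds if $2V_n/s\le2V_n-U_n$. Otherwise the right side of (14) is at least $(2V_n-U_n)(s-1)$. In either case it suffices to show that
$$dL\le(2V_n-U_n)(s-1)=\frac{2V_n-U_n}b\sum_{j=0}^J\gamma_j.\tag{15}$$
We do this here for $n=6$ and for $n\ge8$. The cases $n=4,5,7$ are in the appendix.

*Step 1: $(2V_n-U_n)/b\ge1/4$.* For $n=6$ and $n=8$ this follows from (2), since $U_6\le0.0567$, $b_3=5/16$, $U_8\le0.0434$ and $b_4=35/128$.

Let $n\ge9$ and $h=nb=(2k+1)b_k$. Raising $k$ by one multiplies $h$ by $(2k+3)/(2k+2)$. So $k/h^2$ increases in $k$ and $h^2/(2k+1)$ decreases. At $k=4$ we have $h=315/128$. Hence $k/h^2\ge0.66$ and $hb=h^2/n\le0.673$. By (1),
$$F_n(0.6/h)\le\int_0^{0.6}e^{-0.66v^2}dv\le0.556,$$
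so $2hV_n\ge0.266$. Also $hU_n\le0.9^9\sqrt{0.673n}/(n+1)\le0.096$. Thus $(2V_n-U_n)/b\ge0.17/0.673>1/4$.

*Step 2: $dL\le\frac14\sum_j\gamma_j$.* Multiply (11) by $d$. By (12), the $j$-th term is at most
$$\kappa_jb_jU_{2j+1}\pi_j(z)=\kappa_j\Big(\frac{2j+1}{2j+2}\Big)^{2j+1}\gamma_j.$$
The coefficient of $\gamma_j$ decreases in $j$. It is at most $0.163$ for $j=1$, at most $0.116$ for $j=2$, and at most $0.094$ for $j\ge3$.

If $n\ge9$ is odd, then $J\ge3$, $b_k=(2J+1)b_J/(2J+2)$ and $(2J+1)U_{2J+1}\le1/e$. So (12) and (13) give $dD^n\Lambda(u)\le0.142\,\gamma_J$, and $0.094+0.142<1/4$.

It remains to bound the term $j=0$, which is $dz^n\le(1-z)z^n$, by the unused amount $\frac14\gamma_0+0.087\gamma_1+0.134\gamma_2$. We may assume $z>0$. Put $r=(1-z)/z$. We have $\gamma_0=z^{n-1}/2$, $\gamma_1=\pi_1(z)/8$ and $\gamma_2=\pi_2(z)/16$. Since $n\ge6$,
$$\pi_2(z)\ge\pi_1(z)\ge z^{n-1}(1+5r+10r^2).$$
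After dividing by $z^{n-1}$, the required bound follows from
$$(1-z)z=\frac r{(1+r)^2}\le\frac{3+9r}{32}\le\frac18+0.019\,(1+5r+10r^2).$$
The first inequality is equivalent to $(3r-1)^2(r+3)\ge0$. The second holds because $0.19r^2-0.18625r+0.05025$ has negative discriminant. ■

Next we show that the restrictions in parts (ii) and (iii) cannot be dropped. The distribution used below is that of Schlag (2007, Section 4.2). It hides a rare large payoff, in the spirit of Bahadur and Savage (1956).

**Proposition 5** *(i) If $1\le n\le3$, no strategy attains minimax regret on all bounded intervals.*

*(ii) If $(1-d_0)^n>B_n(d_0)$, in particular if $d_0\le1/(2n)$, no strategy attains minimax risk for selection with indifference zone $d_0$ on all bounded intervals.*

*(iii) Fictitious play does not attain minimax regret on $[0,1]$ for any $n\ge1$.*

**Proof.** Parts (i) and (ii). In both cases $\ell(d)B_n(d)$ is maximized at some $d^*\in(0,1)$. A strategy that attains minimax risk on $[0,\varepsilon]$ is a best response to $Q_{d^*}$ on that interval. It therefore chooses action 2 when every observation equals $(0,\varepsilon)$.

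On $[0,1]$, let $P$ put probability $p=(d+\varepsilon)/(1+\varepsilon)$ on $(1,0)$ and the rest on $(0,\varepsilon)$. The gap is $d$, and the strategy errs with probability at least $(1-p)^n$. As $\varepsilon\to0$ this bound tends to $(1-d)^n$.

Taking $d=d_0$ proves (ii), where we note that $d_0\le1/(2n)$ implies $(1-d_0)^n\ge1/2>B_n(d_0)$. For (i), we find that maximal regret on $[0,1]$ is at least $U_n$. The values $U_1=1/4$, $U_2=4/27$ and $U_3=27/256$ exceed $V_1$, $V_2$ and $V_3$ respectively.

Part (iii). Let $d$ maximize $dB_n(d)$. Let $Z\in\{-1,0,1\}$ have mean $d$ and $\Pr(Z=0)=z$, and let $S$ be the sum of $n$ independent copies. Take $X=(1-\varepsilon)Z-\varepsilon$. For small $\varepsilon$, fictitious play errs exactly when $S\le0$. As $\varepsilon\to0$ its regret tends to
$$\tfrac d2\big(1-H(d,z)+\Pr(S=0)\big).$$
For even $n$ this exceeds $V_n$ at $z=0$. For odd $n$, (6) gives $H(d,z)=F_n(d)+O(z^2)$, while $\Pr(S=0)\ge nzb_k((1-z)^2-d^2)^k$. So it exceeds $V_n$ for small $z>0$. ■

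Schlag (2007) states that $U_n>V_n$ also holds for $n=4$. In fact $U_4=0.08192<V_4$, which is what leaves room for Proposition 4(iii) at $n=4$. His conclusion about fictitious play remains true by part (iii).

The first distribution in the above proof also shows that Proposition 4(i) is tight for $c=0$. As $\varepsilon\to0$, the error probability of $\sigma^b$ tends to $\frac12(1-d)^n$ and that of $\sigma^0$ tends to $(1-d)^n$.

**Corollary 1** *(i) For $n\ge1$, a strategy that attains minimax regret on all bounded intervals exists if and only if $n\ge4$.*

*(ii) Let $n\ge4$. Suppose that, for all $d<2\ln n/n$, the loss $\ell(d)$ does not exceed the value of minimax risk. Then $\sigma^0$ attains minimax risk on all bounded intervals. This covers selection with any $d_0\ge2\ln n/n$. For each $p>0$ it also covers $\ell(d)=d^p$ when $n$ is sufficiently large.*

*(iii) Take any set of distributions on $[\alpha,\omega]^2$ and any loss $g(i,P)$ that is lower for the action with the higher mean and is the same for both actions when the means are equal. Suppose some representative of binomial fictitious play attains minimax risk. Then so does $\sigma^c$ for $c=R$. For $c<R$, the risk of $\sigma^c$ at $P$ exceeds the minimax value by at most $\frac12|g(1,P)-g(2,P)|(1-d)^n$.*

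**Proof.** Part (i) combines Propositions 4(iii) and 5(i).

Part (ii) follows from Proposition 4(ii). For $\ell(d)=d^p$, note that (1) gives $B_n(1/(2\sqrt n))\ge1/4$, so the minimax value is at least $(2\sqrt n)^{-p}/4$.

Part (iii) follows from Proposition 4(i) and the observation after Proposition 2. ■

## 5 Two-Armed Bandit

Now let the decision maker choose repeatedly, observing both payoffs after each round. She plays $\sigma^c$ by choosing each action with equal probability in round 1 and by applying (3) to her $n$ observations in round $n+1$.

Total regret is the sum over $n\ge0$ of $w_n$ times the regret in round $n+1$. We allow either a finite horizon, $w_n=1_{\{n<N\}}$, or discounting, $w_n=(1-1/N)^n$. By the argument in Section 2, the value of minimax regret is
$$v_N=\max_dd\sum_nw_nB_n(d),\qquad B_0=\tfrac12$$
(cf. Schlag, 2007, Propositions 4 and 5).

Proposition 4(iii) does not settle this problem. It fails for the first three sample sizes, and the least favorable gap varies with $n$. However, gains in later rounds make up for the early losses.

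**Proposition 6** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $c\ge0$, the strategy $\sigma^c$ attains minimax regret in repeated choice on every interval with range $R\ge c$.*

**Proof.** We write $H_n$ and $L_n$ to indicate the sample size. All constants below are absolute.

We have $\sum_nw_n=N$, and $w_n\ge1/2$ for $n\le N/2$. Taking $d=1/(2\sqrt N)$ and using (1) gives $v_N\ge\sqrt N/32$. If $d\le1/(32\sqrt N)$, total regret is at most $dN\le v_N$. So assume $d>1/(32\sqrt N)$.

By (9) and Markov's inequality, the sum in (11) is at most
$$u+\sum_{1\le j<n/2}\frac{nu}{4j(n-2j)}=O(u\sqrt n).$$
By (10), $\Lambda(u)=O(u\sqrt n)$ as well. Hence
$$\sum_{n\ge1}w_nL_n\le C_1z\sum_{n\ge1}\sqrt n\,D^{n-1}\le C_2\,z\,d^{-3/2}.$$

For even $n$, the thresholds $n-1-2j$ run through the odd numbers below $n$. Since $b_j/(2j+2)\ge b/n$,
$$s(z)-1\ge\frac1n\sum_{j=0}^J\pi_j(z)\ge\frac{(n-1)z}{2n}\ge\frac z4.$$
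Suppose in addition that $n\le1/(2048d^2)$. Then $n\le N/2$, and Proposition 2(ii) and (1) give
$$H_n(d,z)-F_n(d)\ge\frac{dz}4F_n'(5d/4)\ge\frac{dz\sqrt n}{12}.$$
For all other $n$ this difference is nonnegative. Summing, we obtain
$$\sum_{n\ge1}w_n\big(H_n(d,z)-F_n(d)\big)\ge C_3\,z\,d^{-2}$$
with $C_3>0$, provided $d$ is below an absolute constant.

So there is an absolute $d_1>0$ such that for $d\le d_1$ this sum is at least $\sum_nw_nL_n$. By (7), total regret is then at most $d\sum_nw_nB_n(d)\le v_N$.

If $d>d_1$, Proposition 4(i) and Hoeffding's inequality bound the error probability in round $n+1$ by $e^{-nd_1^2/2}+\frac12(1-d_1)^n$. Total regret is then bounded by an absolute constant, which is below $v_N$ when $N$ is large. ■

## 6 Conclusion

In the two-action problem, bounds on payoffs are needed to state the value of minimax regret. With four or more observations they are not needed to attain it. A decision maker can use one rule in all such problems, whatever the unit of measurement, and her worst case is the same as if she had been told the range.

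Some questions remain open. For selection we have shown that the range is dispensable when $d_0\ge2\ln n/n$ and indispensable when $d_0\le1/(2n)$. We have not located the boundary between these two cases.

Our exact results for an unknown range allow arbitrary dependence between the actions and concern losses that depend on the gap. For smaller sets of distributions, such as those with independent actions, and for other losses, we only have the additive bound of Corollary 1(iii). We have not treated three or more actions.

## A Small Samples

We complete the proof of Proposition 4(iii). By (7), twice the regret is at most
$$d\big(1-F_n(d)\big)+d\big(L-[H(d,z)-F_n(d)]\big).\tag{16}$$
We will use the fact that a function with $\psi''\le-1$ on an interval containing $d'$ satisfies $\psi\le\psi(d')+\psi'(d')^2/2$ on that interval.

**The case $n=4$.** By Proposition 4(ii) we may assume $d\le0.7$. Put $q=\min\{1,2u^2/\sqrt3\}$. By (11),
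$$L/D^4\le u^4+\frac{6u^2-8u^3+3u^4}{3\sqrt3},$$
which is at most $2u^2/\sqrt3$ for $u\le0.97$. For $u\ge0.97$ we have $q=1$. Together with $L\le D^4$ this gives $L\le qD^4$.

Integrating (6) and using the inequality of arithmetic and geometric means,
$$H-F_4=d\big(\tfrac52z^3-\tfrac32z^2+\tfrac32(1-d^2)z\big)\ge qD^2\eta(d),\qquad\eta(d)=\tfrac{\sqrt3}2\,d\Big(\sqrt{15(1-d^2)}-\tfrac32\Big).$$
So (16) is at most $d(1-F_4)+dD^2(D^2-\eta)^+$.

The function $\eta-D^2$ is concave, and it is positive at $0.28$ and at $0.7$. So only $d\le0.28$ remains. There $\eta\ge1.92d$, and it suffices to bound
$$\psi(d)=d(1-F_4)+dD^2(D^2-1.92d)=2d-7.42d^2+9.84d^3-5.42d^4+d^5.$$
On $[0,0.28]$ the function $\psi''$ is increasing, and $\psi''(0.28)<-2.9$. Also $\psi(0.21)<0.17378$ and $|\psi'(0.21)|<0.006$. Hence $\psi<0.174\le2V_4$.

**The case $n=5$.** We first show that
$$L\le u^2D^5.\tag{17}$$
For $\beta\in[0,1]$ and $A,B\ge0$ we have
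$$\beta\big(A+B(1-\beta^2)\big)\le A+\kappa_1(B-A/2)^+,$$
because $\beta(3-\beta^2)\le2$. Write $u_t=z_t/D$. Apply this inequality to the two terms of the sum in (8), with $A=v^4$, $B=3v^2(1-v)^2$ and $v=u_t$.

The function $5(B-A/2)$ is the derivative of $\frac52v^3(1-v)(2-v)$. On $(0,1)$ it changes sign only at $v=(6-\sqrt6)/5\approx0.71$. With Proposition 3(ii) we obtain, for all $r\le1$,
$$L(r)/D^5\le u_r^5+\tfrac52\kappa_1\max_{v\le u_r}v^3(1-v)(2-v)+\Lambda(u)\le u_r^5+0.24.\tag{18}$$
Here the middle term is at most $0.129$ and $\Lambda\le0.1095$. We distinguish three ranges of $u$.

First let $u\le0.55$. By (10), $\Lambda(u)\le1.644\int_0^u(1-v)^3(u-v)\,dv$. So (18) gives
$$L/D^5\le u^5+0.963u^3(1-u)(2-u)+0.822u^2\big(1-u+\tfrac12u^2-\tfrac1{10}u^3\big).$$
The right side is at most $u^2(0.822+1.104u-2.478u^2+1.881u^3)$. The cubic is increasing, as its derivative has negative discriminant, and it is below $0.993$ at $0.55$. So (17) holds.

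Next let $0.55\le u\le0.8$. The convex function $u^3+0.24/u^2$ is below 1 at both endpoints. So (17) follows from (18).

Finally let $u>0.8$. By Proposition 3(i) we may assume $u<1$. Put $\delta(t)=1-L(t)/D^5\ge0$ and $t_0=\inf\{t>0:u_t\ge0.8\}$. The ratio $\delta(t)/(1-u_t^2)$ has a limit of at least 1 as $t\downarrow t_0$. This follows from (18) if $t_0>0$ and from $L(0)=0$ otherwise. We show that the ratio is nondecreasing on $(t_0,1]$, which proves (17).

Where $m(t)\ge0$ we have $\delta'\ge0$, so the ratio has a nonnegative derivative. Where $m(t)<0$, write $v=u_t$ and $w=1-v\le v/4$. Use $a_t\le Dw$ and $a_{2t/3}\le\frac32a_t$ in (8). As $(3/2)^5b_2<3$, this gives
$$-\delta'\le5\beta_t\,(v^4+3v^2w^2+3w^4)\,v'\le5\beta_tv^3v'.$$
Proposition 3(i) gives $\delta\ge\beta_t(1-v^5)\ge5\beta_tv^2w$. Hence
$$-\delta'\le\delta\,\frac{vv'}w\le\delta\,\frac{2vv'}{1-v^2},$$
so the ratio again has a nonnegative derivative. This proves (17).

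By Proposition 4(ii) we may now assume $d\le0.65$. Integrating (6),
$$H-F_5=dz^2\Big(\tfrac{35}8\big(z-\tfrac47\big)^2+\tfrac{65}{28}-\tfrac{15}4d^2\Big)\ge z^2\eta(d),\qquad\eta(d)=d(2.32-3.75d^2).$$
By (17), the expression (16) is at most $d(1-F_5)+dD^2(D^3-\eta)^+$.

The function $\eta-D^3$ is concave, and it is positive at $0.25$ and at $0.65$. For $d\le0.25$ it suffices to bound
$$\psi(d)=d(1-F_5)+dD^2(D^3-\eta)=2d-9.195d^2+14.64d^3-7.32d^4-2.5d^5+2.375d^6.$$
On $[0,0.25]$ we have $\psi''\le-18.39+87.84\,d(1-d)<-1.9$. Also $\psi(0.17)<0.1398$ and $|\psi'(0.17)|<0.01$. Hence $\psi<0.14<2V_5$.

**The case $n=7$.** Expanding the definition of $s$ gives
$$s-1=\frac{z^2}5\big(15-40z+75z^2-72z^3+33z^4\big)\ge\frac43z^2.$$
The inequality holds because three times the bracket equals
$$20+(5-12z+6z^2)^2+3z^2(7-24z+21z^2),$$
and the last quadratic has negative discriminant.

Let $W\sim\operatorname{Bin}(7,u)$. By (9), (10) and (11),
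$$L/D^7\le u^7+0.1925\Pr(W\ge5)+0.1074\Pr(W\ge3)+\min\{0.092,\,0.959u^2\}.$$
The two middle terms sum to at most $0.3$. Comparing values at $W=3$ and $W=5$ shows that their sum is also at most $0.752\,E[W(W-1)]/42=0.752u^2$. We obtain three bounds on $L/(u^2D^7)$:

- For $u\le0.5$ it is at most $0.032+0.752+0.959<1.75$.
- For $0.5\le u\le0.55$ it is at most $0.051+0.752+0.368<1.4$.
- For $u\ge0.55$ it is at most $u^5+0.392/u^2$, which is below $1.4$ by convexity.

Note that $du^2D^7\le U_5z^2\le0.067z^2$ and that $U_7\le0.0491$.

If $z\le1/2$ then $1-1/s\ge z^2$. Hence $dL\le0.118z^2\le2V_n(1-1/s)$ by (2), which is (14).

If $z\ge1/2$ then $u\ge1/2$. Hence
$$dL\le0.094z^2\le\tfrac43(0.1215-0.0491)z^2,$$
which gives (15). ■

## References

[1] Bahadur, R.R. and L.J. Savage (1956), "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *Ann. Math. Stat.* **27**, 1115–1122.

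[2] Cesa-Bianchi, N., Y. Mansour and G. Stoltz (2007), "Improved Second-Order Bounds for Prediction with Expert Advice," *Mach. Learning* **66**, 321–352.

[3] Cucconi, O. (1968), "Contributi all'Analisi Sequenziale nel Controllo di Accettazione per Variabili," *Atti dell'Ass. Italiana per il Controllo della Qualità* **6**, 171–186.

[4] de Rooij, S., T. van Erven, P.D. Grünwald and W.M. Koolen (2014), "Follow the Leader If You Can, Hedge If You Must," *J. Mach. Learning Res.* **15**, 1281–1316.

[5] Hadiji, H. and G. Stoltz (2023), "Adaptation to the Range in K-Armed Bandits," *J. Mach. Learning Res.* **24**, arXiv:2006.03378.

[6] Hirano, K. and J.R. Porter (2009), "Asymptotics for Statistical Treatment Rules," *Econometrica* **77**, 1683–1701.

[7] Joo, J. (2025), *Selecting the Best Arm in One-Shot Multi-Arm RCTs: The Asymptotic Minimax-Regret Decision Framework for the Best-Population Selection Problem*, arXiv:2509.03796.

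[8] Kotłowski, W. (2016), "On Minimaxity of Follow the Leader Strategy in the Stochastic Setting," *International Conference on Algorithmic Learning Theory*, doi:10.1007/978-3-319-46379-7_18.

[9] Manski, C.F. and A. Tetenov (2016), "Sufficient Trial Size to Inform Clinical Practice," *Proc. Natl. Acad. Sci.* **113**, 10518–10523.

[10] Orabona, F. and D. Pál (2018), "Scale-Free Online Learning," *Theor. Comput. Sci.* **716**, 50–69.

[11] Schlag, K.H. (2006), *Eleven - Tests needed for a Recommendation*, European University Institute Working Paper ECO 2006/2.

[12] Schlag, K.H. (2007), *Distribution-Free Learning*, European University Institute Working Paper ECO 2007/1.

[13] Stoye, J. (2009), "Minimax Regret Treatment Choice with Finite Samples," *J. Econometrics* **151**, 70–81.
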